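\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathsf{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{\Large\bf Learning and Optimization with Nested Seasonal Patterns:\\ A Geometric-Mean Law for Periodic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policies for the multi-armed bandit (MAB) problem with periodic rewards typically learn each phase of the cycle separately.
Their regret grows as the square root of the period, and it is linear when the horizon contains few cycles.
Long cycles, however, are often assembled from shorter pieces that recur at irregular times.
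We study $K$ arms with Gaussian or Poisson rewards and unknown, asynchronous periods of at most $P$, where one cycle of each arm has at most $z$ Lempel--Ziv phrases.
The bound $P$ may equal the horizon $T$, so aperiodic rewards are included.
We give a polynomial-time policy with regret $KT^{1/2+o(1)}(zP)^{1/4}$.
It does not know $z$ and needs no condition on the strength of the signal.
Under the tensor PCA conjecture, no polynomial-time policy improves this bound by a power of $T$ for fixed $K$, although unlimited computation achieves $\tilde O(\sqrt{Tz})$.
For an efficient learner, a seasonal arm therefore counts as $\sqrt{zP}$ stationary arms, the geometric mean of its period and its description length.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Which rapidly changing environments can a decision-maker (DM) learn from bandit feedback?
\citet{chen2020} gave one answer.
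If arm $k$ has an unknown period $T_k$, its phases can be treated as $T_k$ ``effective arms''.
They obtain regret $\tilde O(\sqrt{T\sum_k T_k})$ when the periods are $O((T/K)^{1/4})$ and the nonzero Fourier coefficients are large enough, and they prove a lower bound $\Omega(\sqrt{T\max_k T_k})$.

This lower bound is discouraging for the applications that motivate the model.
An advertiser who bids hourly for two years sees each phase of the annual cycle twice, so learning phase by phase is useless.
Yet the cycle is far from arbitrary.
Working days resemble one another, a week is built from a few types of days, and a promotion replays an earlier promotion.
The DM does not know where these repetitions lie, and different arms may follow different calendars.

We ask how much of this structure can be exploited.
Statistically, only the length $z$ of the description of a cycle matters, but a search over descriptions takes exponential time.
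We determine the exponent of the regret achievable in polynomial time, subject to a standard conjecture for the lower bound.
It lies halfway between the exponents of phase-by-phase learning and of exhaustive search.

\subsection{Novelty and Contribution}

\noindent\textbf{Formulation.}
We keep the unknown and asynchronous periods of \citet{chen2020}, allow any period up to $T$, and measure a cycle by the number of copy operations needed to write it.
Three difficulties arise.
\begin{itemize}
\item The repetitions are faint. Two stretches of noisy rewards can be recognized as equal only if they are long, and long stretches have too few copies to average out the noise.
\item Exploration cannot be separated from exploitation. Suppose that sampling each epoch with probability $p$ gave forecasts with mean squared error $\sqrt{zP}/(pT)$. Balancing the two costs would yield only $T^{2/3}(zP)^{1/6}$. An arm must instead be sampled mostly when it is nearly optimal.
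\item The epochs at which an arm is nearly optimal are determined by the other arms. They may be sparse and unrelated to its own calendar, so two copies of a pattern may be observed at disjoint positions.
\end{itemize}

\noindent\textbf{Algorithm.}
The policy has three components.
\begin{itemize}
\item A matching routine finds more and more phases with nearly the same mean. Its test statistic multiplies a raw difference by a denoised difference. The statistic has mean zero on exact copies, whatever mistakes were made in earlier matches.
\item A forecaster runs this routine for all candidate periods on shared data. It may abstain, and it never has to identify the true period.
\item A screening procedure eliminates arms at finer and finer accuracy. It passes each abstention to a forecaster that samples more often.
\end{itemize}

\noindent\textbf{Analysis.}
We prove the following results.
\begin{itemize}
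\item The regret is at most $T^{1/2+o(1)}\sum_k(z_kP)^{1/4}$ when all periods are at most $P$ (Theorem~\ref{thm:upper}). The theorem also covers approximate repetitions and a wrong choice of $P$.
\item The forecaster works on an \emph{arbitrary} set of epochs, and its error bound holds whether or not the cycle is repetitive (Theorem~\ref{thm:forecaster}). Repetition is needed only to limit abstentions. This is what handles asynchronous arms and unknown $z_k$.
\item For fixed $K$, the exponent is optimal among polynomial-time policies for all polynomial scalings of $z$ and $P$, under the tensor PCA conjecture (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Literature Review}
Most work on non-stationary bandits limits the number of changes or the total variation \citep{auer2002b,besbes2014,auer2019,wei2021}.
Both can be linear in $T$ here.
Besides \citet{chen2020}, recurring rewards have been studied through periodic comparators \citep{oh2019}, recurring stationary regimes \citep{dibenedetto2020}, periodic kernels \citep{cai2021} and one or two unknown oscillators \citep{jayraj2026}.
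These works do not learn unknown repetitions within a cycle.

Our complexity measure is that of \citet{lempel1976}.
The closest learning result is due to \citet{kosoy2026}, who predicts a fully observed, noise-free sequence with $O(z\log T)$ mistakes by repeatedly halving a set of candidate sources.
Our matching routine also halves such a set.
Denoising by a search over short descriptions was studied by \citet{donoho2002}.
We use the known fact that every stretch of a sequence has an occurrence touching a phrase boundary \citep{kempa2018}.

Several other ingredients have precedents.
Averaging over matched patches is the non-local means method \citep{buades2005}, and matching again after a first denoising pass appears in \citet{dabov2007}.
Quadratic tests between models are used by \citet{baraud2003} and, for bandits, by \citet{foster2019}.
Learners that abstain are studied by \citet{li2008}.
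Splitting an observation into independent ones is known as data thinning \citep{neufeld2024}.
Keeping separate data for each accuracy level is due to \citet{auer2002a} and is also used by \citet{chen2020}.

Tensor PCA was introduced by \citet{richard2014}.
Its conjectured hardness is supported by sum-of-squares and low-degree lower bounds \citep{hopkins2017,kunisky2019} and by average-case reductions \citep{brennan2020,bresler2026}.

\smallskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:policy} the policy.
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:conclusion} lists open questions.
Proofs omitted from the text are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:model}
There are $K$ arms and $T\ge32$ epochs.
At epoch $t$ the DM pulls an arm $\pi_t$ and observes only its reward $Y_{\pi_t,t}$.
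The means $\mu_{k,t}=\E[Y_{k,t}]$ are unknown and fixed in advance.
The regret of a possibly randomized policy $\pi$ is
\[
R_T^\pi=\sum_{t=1}^T\Big(\max_k\mu_{k,t}-\mu_{\pi_t,t}\Big).
\]

\begin{assumption}\label{asp:mean}
All means lie in $[0,1]$.
\end{assumption}
\begin{assumption}\label{asp:noise}
The rewards are independent. They are known to be either Gaussian with a given variance $\sigma^2$, or Poisson, in which case we set $\sigma=1$.
\end{assumption}

An integer $T_k\le T$ is a \emph{period} of arm $k$ if $\mu_{k,t+T_k}=\mu_{k,t}$ for $1\le t\le T-T_k$.
Thus $T$ is always a period.
The \emph{cycle} of the arm is $(\mu_{k,1},\dots,\mu_{k,T_k})$.

\begin{definition}
A sequence $(f_1,\dots,f_n)$ \emph{has $z$ phrases} if $\{1,\dots,n\}$ can be partitioned into at most $z$ intervals, each of which is a single point or a copy.
An interval $I$ is a \emph{copy} if there is a lag $1\le h<\min I$ with $f_x=f_{x-h}$ for all $x\in I$.
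\end{definition}

Throughout, $z_k$ and $\gamma_k$ are any numbers such that the cycle of arm $k$ is within $\gamma_k$, in every coordinate, of a sequence with $z_k$ phrases.
The DM knows none of $T_k$, $z_k$ and $\gamma_k$.
The choice $z_k=T_k$, $\gamma_k=0$ is always possible, but $z_k$ is often much smaller.
\begin{itemize}
\item \emph{Nested calendars.} Suppose a cycle is built in $q$ tiers above single epochs. Each tier has at most $s$ types of units, and each type concatenates at most $d$ units of the tier below. Expand the first occurrence of each type and copy the others. This gives $qsd$ phrases, while the period can be $d^q$.
\item \emph{Disrupted seasons.} A pattern of length $h$ that is played once and then repeated with $S$ phase slips has $h+3S+1$ phrases over the whole horizon.
\item \emph{Non-integer periods.} A step function with $s$ steps per cycle and any real period, sampled at the integers, has $O(s\ell)$ distinct stretches of each length $\ell$. It therefore has $O(s\log T)$ phrases over the horizon \citep{kociumaka2023}.
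\end{itemize}
A policy runs in \emph{polynomial time} if it uses polynomially many (in $T$ and $K$) arithmetic operations and uniform or Gaussian random draws.

\section{The Proposed Learning Policy}\label{sec:policy}
We describe the three components in turn.
Powers of two may have negative exponents, and $C$ denotes absolute constants. Set
\begin{equation}\label{eq:constants}
\begin{gathered}
A=\lceil\log_2T\rceil,\qquad F=64A^2,\qquad r=2^{\lceil\sqrt{A\log_2A}\,\rceil},\qquad \Xi=F^{4(1+A/\log_2r)},\\
H=56A+1,\qquad Q=2H(A^2+1)+1.
\end{gathered}
\end{equation}
All of these are at most $\exp(C\sqrt{\log T\log\log T})$.

Every observation will be available in $Q$ independent \emph{replicas}.
One of them, the \emph{final replica}, is used only to compute estimates.
The others form $A^2+1$ disjoint batches of $H$ pairs.
One batch is reserved for testing periods, and one for each round of each level of the matching routine.

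\subsection{Matching Phases within a Cycle}
The routine has parameters $n\le T$ and $v>0$, and powers of two $\rho\le1$ and $M\le T$.
At most $N=\rho n$ distinct \emph{items} $x\in\{1,\dots,n\}$ arrive in an arbitrary order that is fixed in advance.
Item $x$ has an unknown value $f_x\in[0,1]$.
Each replica gives an observation $y_x$ with mean $f_x$ and variance at most $v$, independently across items and replicas.
In the \emph{prompt} mode, the observations arrive with the item.
In the \emph{late} mode, which requires $v\ge1$, they arrive just after the routine has replied.

Let $J$ be the least nonnegative integer with $r^J>M$. Then $J\le A$ and $F^{4J}\le\Xi$.
The routine tries to give each item \emph{reference sets} $\Gamma_x^0,\dots,\Gamma_x^J$ of items with similar values, where $|\Gamma^j_x|\ge r^j$.
Let $D_j$ be the set of items that receive $\Gamma_x^j$.
For $x\in D_j$, let $(W_jy)_x$ be the average of $y$ over $\Gamma^j_x$.
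Level $j<J$ uses
\begin{equation}\label{eq:level}
m=r^j,\qquad L=\frac{M^2}{\rho m},\qquad \ell=\frac{F^4L}{\rho^2},\qquad u=\frac{vL}{M},\qquad \tau=F^{4j+3}u .
\end{equation}
Here $m\le M$, so $L$ and $\ell$ are integers.

\textbf{Scoring a Match.}
A pair $(x,x')$ consists of a new item $x$ and an earlier item $x'$, its \emph{source}.
Pairs are filed in lists according to their lag $x-x'$ and the blocks of length $\ell$ containing $x$ and $x'$.
Consider a pair with at least $L$ predecessors in its list.
Its \emph{window} $\omega$ consists of the last $L$ pairs of the list, including the pair itself in the prompt mode and excluding it in the late mode.
Its \emph{score} is the median of
\begin{equation}\label{eq:score}
\sum_{(s,s')\in\omega}(y_s-y_{s'})\big((W_jy')_s-(W_jy')_{s'}\big)
\end{equation}
over the $H$ pairs of replicas $(y,y')$ reserved for the current level and round.

\begin{algorithm}[ht]
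\caption{matching: reply to a new item $x$}\label{alg:match}
\begin{algorithmic}[1]
\State $\Gamma_x^0\gets\{x\}$
\For{level $j=0,\dots,J-1$}
\State $\mathcal C\gets$ the items of $D_j$ that arrived before $x$
\For{round $i=A,A-1,\dots,\log_2(rm)+1$}
\State Delete from $\mathcal C$ each item that is already the source of $F^22^i$ pairs filed in round $(j,i)$\label{step:cap}
\State For each $x'\in\mathcal C$, file $(x,x')$ at the end of list $(j,i,x-x',\lceil x/\ell\rceil,\lceil x'/\ell\rceil)$
\State Keep $x'$ in $\mathcal C$ only if its pair has at least $L$ predecessors and score at most $\tau$\label{step:test}
\State \textbf{if} $|\mathcal C|>2^{i-1}$ \textbf{then} set $\Gamma_x^{j+1}\gets\mathcal C$ and leave the loop over rounds
\EndFor
\State \textbf{if} $\Gamma_x^{j+1}$ was not set \textbf{then} abstain and stop
\EndFor
\State Return $\hat f_x=(W_Jy)_x$ from the final replica (return $0$ if $J=0$ in the late mode)
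\end{algorithmic}
\end{algorithm}

To see where the geometric mean comes from, take $\rho=v=1$ and ignore subpolynomial factors.
The noise in \eqref{eq:score} is about $\sqrt{L/m}=L/M$, so each level detects a mean squared difference of $1/M$.
A typical stretch of length $L$ in a sequence with $z$ phrases has at least about $n/(zL)$ copies.
This exceeds $m$ when $M^2\lesssim n/z$.
Larger reference sets then permit shorter windows, which in turn have more copies.
The final total squared error is $n/M\approx\sqrt{zn}$.

\subsection{Forecasting with an Unknown Period}
A \emph{forecaster} belongs to one arm $k$.
It has a budget $B\ge1$, a capacity $\theta T$ with $\theta\le1$, and a sampling rate $p\le1$.
It receives at most $\theta T$ epochs as \emph{requests}.
At each request it pulls the arm, forecasts $\mu_{k,t}$, or abstains.

\textbf{Creating Replicas.}
The forecaster draws $Q$ independent Bernoulli$(p)$ coins $I_t^{(c)}$ and pulls the arm if any coin is one.
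It then splits the reward $Y$.
For Gaussian rewards, $Y^{(c)}=Y+Z_c-\bar Z$, where $Z_1,\dots,Z_Q$ are independent $\mathcal N(0,Q\sigma^2)$ variables with average $\bar Z$.
For Poisson rewards, the $Y$ units are put uniformly at random into $Q$ bins, and $Y^{(c)}$ is $Q$ times the count in bin $c$.
In both cases the $Y^{(c)}$ are independent, with mean $\mu_{k,t}$ and variance at most $Q\sigma^2$.
The replicas are $y_t^{(c)}=I_t^{(c)}Y^{(c)}/p$, and they are zero if the arm is not pulled.
They are independent and unbiased, with variance at most
\[
\bar v=(1+Q\sigma^2)/p\ge1 .
\]

\textbf{Folding the Requests.}
The \emph{candidate periods} are the integers $1\le n\le\min\{T,B^2\}$.
For each candidate and each $g\in\{0,1,2,4,\dots\}$ with $g<T/n$, we run an instance $(n,g)$ of Algorithm~\ref{alg:match}.
Write $\bar g=\max\{g,1\}$.
A phase $x$ modulo $n$ arrives as an item at its $(g+1)$st request.
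Its value and its observations are the averages of $\mu_{k,t}$ and of $y_t$ over the first $\bar g$ requests of that phase.
The reply is used as the reply of candidate $n$ to requests number $g+1,\dots,g+\bar g$ of the phase.
The mode is late for $g=0$ and prompt otherwise.
We set $v=\bar v/\bar g$, and let $\rho$ and $M$ be the least powers of two with
\[
\rho\ge\min\{1,\theta T/(\bar gn)\},\qquad M\ge\rho^2n/B .
\]
Then at most $\rho n$ items arrive and $M\le2\sqrt n\le T$. Since $\bar gn\le T$, we also have
\begin{equation}\label{eq:fold}
\rho\ge\theta,\qquad \bar g\rho n\le2\theta T,\qquad M\le2\rho^2n/B .
\end{equation}

\textbf{Testing the Periods.}
At request $t$, consider vectors indexed by the earlier requests.
Let $\Pi_n$ be the orthogonal projection onto those that depend only on the phase modulo $n$.
Let $U_t(n',n)$ be the median of $y^\top(\Pi_{n'}-\Pi_n)y'$ over the $H$ pairs of replicas reserved for this test.

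\begin{algorithm}[ht]
\caption{forecasting: reply to a request $t$ (initially $\mathcal S$ contains all candidates)}\label{alg:forecast}
\begin{algorithmic}[1]
\State Compute the reply of every candidate
\State Remove $n$ from $\mathcal S$ if $U_t(n',n)>6\bar v\sqrt{n+n'}$ for some $n'\le T$\label{step:period}
\State Remove $n$ from $\mathcal S$ if it has abstained on more than $\theta T/(4A)$ requests, including $t$\label{step:limit}
\State \emph{Vote:} if $\mathcal S\ne\emptyset$ and at least half of its members give estimates, let $\hat\mu_t$ be their average
\State Draw the coins. If any is one, pull the arm. Otherwise return $\hat\mu_t$, or abstain if it is undefined
\State Record the replicas $y_t^{(c)}$
\end{algorithmic}
\end{algorithm}

\subsection{Screening the Arms}
The policy takes a number $P\in[1,T]$, which is the DM's guess of the largest period.
Let $\varepsilon_0$ be the least power of two with $\varepsilon_0\ge P^{1/4}/\sqrt T$.
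For each \emph{layer} $\Delta=1,\frac12,\dots,\varepsilon_0$ and each arm there is a \emph{chain} of forecasters.
It is ordered first by $\varepsilon=\varepsilon_0,2\varepsilon_0,\dots,\Delta$ and then by $\theta=1,\frac12,\dots,\varepsilon/\Delta$.
Forecaster $(\varepsilon,\theta)$ has
\begin{equation}\label{eq:chain}
B=T\varepsilon^2,\qquad p=\frac{\varepsilon}{\Delta\theta}.
\end{equation}
A forecaster is \emph{full} once it has received $\lfloor\theta T\rfloor$ requests. Different forecasters share no data.

\begin{algorithm}[ht]
\caption{screening: choice of an arm at epoch $t$}\label{alg:screen}
\begin{algorithmic}[1]
\State $\mathcal A\gets\{1,\dots,K\}$
\For{$\Delta=1,\frac12,\dots,\varepsilon_0$}
\For{$k\in\mathcal A$ in increasing order}
\State Send $t$ along chain $(\Delta,k)$, skipping full forecasters, until one does not abstain
\State If it pulls arm $k$, end the epoch. Otherwise call its forecast $\hat\mu_{k,t}$
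\EndFor
\State $\mathcal A\gets\{k\in\mathcal A:\hat\mu_{k,t}\ge\max_{k'\in\mathcal A}\hat\mu_{k',t}-\Delta/4\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The last forecaster of each chain has $\theta=p=1$, and it is the only one when $\Delta=\varepsilon_0$.
Hence exactly one arm is pulled at each epoch.
There are at most $A^3$ forecasters per arm, each runs at most $(A+1)T$ instances, and each instance files at most $A^2T^2$ pairs.
The policy therefore runs in polynomial time.

\section{Upper Bound for the Regret}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asp:mean} and~\ref{asp:noise}, for every $P\in[1,T]$ the policy of Section~\ref{sec:policy} satisfies
\[
\E[R_T^\pi]\le(1+\sigma^2)\,e^{C\sqrt{\log T\log\log T}}\sum_{k=1}^K\bigg[\sqrt T\bigg((z_kT_k)^{1/4}+P^{1/4}+\frac{\sqrt{T_k}}{P^{1/4}}\bigg)+T\gamma_k\bigg].
\]
In particular, if $\sigma$ is fixed and $T_k\le P$, $\gamma_k=0$ for all $k$, the regret is at most $T^{1/2+o(1)}\sum_k(z_kP)^{1/4}$.
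\end{theorem}

For fixed $K$ and periods of order $P$, this improves on $\sqrt{TP}$ by the factor $(P/z)^{1/4}$, where $z=\max_k z_k$, up to $T^{o(1)}$.
The two extreme choices of $P$ need no information about the periods.
With $P=T$, the regret is at most $T^{3/4+o(1)}\sum_kz_k^{1/4}$ for arbitrary mean sequences with $z_k$ phrases, even if no cycle ever repeats.
With $P=1$, it is at most $T^{o(1)}\sum_k\sqrt{TT_k}$.
The latter has the exponent of \citet{chen2020} for fixed $K$, without their conditions on the periods and the Fourier coefficients, but under a narrower noise model.

\subsection{Match the Phases Reliably}\label{sec:analysis-match}
Fix an instance of Algorithm~\ref{alg:match}.
For a window $\omega$ at level $j$, let $\nabla$ map a vector $y$ to $(y_s-y_{s'})_{(s,s')\in\omega}$. Define
\[
\va=\nabla f,\qquad \vw=\nabla(W_jf-f).
\]
Thus $\norm{\va}^2$ is the distance we wish to test, and $\vw$ is the bias left by the earlier levels.

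\begin{lemma}\label{lem:score}
With probability at least $1-A^2T^{-5}$, every score $S$ computed by the instance satisfies
\begin{equation}\label{eq:accuracy}
\big|S-\norm{\va}^2\big|\le\norm{\va}\norm{\vw}+4\sqrt v\,\norm{\vw}+8F^{3/2}\sqrt v\,\norm{\va}+6u .
\end{equation}
\end{lemma}

The next lemma shows that the estimates are accurate without any assumption on $f$.

\begin{lemma}\label{lem:sound}
If \eqref{eq:accuracy} holds for all scores, then for $0\le j\le J$,
\[
\mathcal D_j:=\sum_{x\in D_j}\frac1{|\Gamma_x^j|}\sum_{x'\in\Gamma_x^j}(f_x-f_{x'})^2\le F^{4j}\,\frac{vN}{M}.
\]
Moreover, the expectation of $\sum_{x\in D_J}(\hat f_x-f_x)^2$ over the final replica is at most $2\Xi vN/M$.
\end{lemma}

Repetition ensures that few items are refused, whatever the set of items and their order.

\begin{lemma}\label{lem:complete}
Suppose that $|f_x-f_x^\circ|\le\gamma$ for all items, where $(f^\circ_1,\dots,f^\circ_n)$ has $z$ phrases and
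\begin{equation}\label{eq:condition}
z\le\frac{n\rho^4}{F^6rM^2},\qquad \gamma^2\le\frac{\rho v}{M}.
\end{equation}
If \eqref{eq:accuracy} holds for all scores, the routine abstains on at most $N/F$ items.
\end{lemma}

\subsection{Forecast on an Arbitrary Set of Epochs}\label{sec:analysis-forecast}
Fix a forecaster of arm $k$ and a deterministic set of at most $\theta T$ requests.
Let $V_t(n)=\norm{\mu-\Pi_n\mu}^2$, where $\mu$ lists the means of the arm at the requests before $t$.
A wrong period may survive the test, but only while it fits the requested means well.

\begin{lemma}\label{lem:period}
With probability at least $1-T^{-5}$, Step~\ref{step:period} of Algorithm~\ref{alg:forecast} never removes $T_k$, and every candidate $n$ that belongs to $\mathcal S$ at a vote $t$ has $V_t(n)\le24\bar v(B+\sqrt{T_k})$.
\end{lemma}

\begin{theorem}\label{thm:forecaster}
The forecaster pulls at most $Qp\theta T$ times in expectation.
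There is an event $\Lambda$ of probability at least $1-T^{-2}$ with the following properties.
\begin{enumerate}
\item Summing over all its forecasts,
$\E\big[\mathbf 1_\Lambda\sum_t(\hat\mu_t-\mu_{k,t})^2\big]\le CA^2\Xi\,\bar v\,(B+\sqrt{T_k})/\theta$.
\item If $B^2\ge4F^6rz_kT_k$ and $B\ge2T\gamma_k^2$, then on $\Lambda$ it abstains at most $\theta T/2$ times.
\end{enumerate}
\end{theorem}

\subsection{Bound the Regret of Screening}\label{sec:analysis-screen}
In Algorithm~\ref{alg:screen} the requests are random.
Lemma~\ref{lem:independent} allows us to condition on them, and Lemma~\ref{lem:step} charges the regret to pulls and forecast errors.

\begin{lemma}\label{lem:independent}
The policy can be realized so that each forecaster has its own table of coins and replicas, independent of the set of requests that it receives.
\end{lemma}

\begin{lemma}\label{lem:step}
At epoch $t$, let $\Delta$ be the first layer in which an arm is pulled or a returned forecast errs by more than $\Delta/8$. Then the regret at epoch $t$ is at most $\Delta$.
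\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:independent}, Theorem~\ref{thm:forecaster} applies to each forecaster conditionally on its requests.
Let $\Lambda^*$ be the intersection of their events $\Lambda$.
Its complement contributes at most $T\cdot KA^3T^{-2}$ to the expected regret.

Let $\varepsilon_k\ge\varepsilon_0$ be the least power of two for which $B=T\varepsilon_k^2$ meets the conditions of part 2 of Theorem~\ref{thm:forecaster}. Then
\begin{equation}\label{eq:epsk}
T\varepsilon_k\le C\big(\sqrt TP^{1/4}+F^{3/2}r^{1/4}\sqrt T(z_kT_k)^{1/4}+T\gamma_k\big).
\end{equation}
We claim that on $\Lambda^*$, no forecaster of arm $k$ with $\varepsilon>\varepsilon_k$ receives a request.
Consider a chain with $\Delta>\varepsilon_k$.
At most $T$ epochs reach its forecaster $(\varepsilon_k,1)$.
If at most $\theta T$ epochs reach $(\varepsilon_k,\theta)$, none of them skips it, and at most $\theta T/2$ are passed on.
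By induction, no epoch skips $(\varepsilon_k,\varepsilon_k/\Delta)$.
That forecaster has $p=1$ and passes nothing on, which proves the claim.

By Lemma~\ref{lem:step}, $R_T^\pi$ is at most the sum over all forecasters of
\[
\Delta\cdot(\text{number of pulls})+\frac{64}{\Delta}\cdot(\text{total squared forecast error}).
\]
By Theorem~\ref{thm:forecaster} and \eqref{eq:chain}, the expectation of this quantity on $\Lambda^*$ is at most
\[
QT\varepsilon+CA^2\Xi(1+Q\sigma^2)\big(T\varepsilon+\sqrt{T_k}/\varepsilon\big).
\]
For arm $k$, at most $A^3$ forecasters contribute, and they have $\varepsilon_0\le\varepsilon\le\varepsilon_k$.
The theorem follows from \eqref{eq:constants}, \eqref{eq:epsk} and $1/\varepsilon_0\le\sqrt T/P^{1/4}$.
\end{proof}

\section{Lower Bound for the Regret}\label{sec:lower}
Let $\mathcal E(P,z)$ be the class of two-armed, unit-variance Gaussian instances with means in $[0,1]$ in which each arm has a period at most $P$ whose cycle has $z$ phrases.
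We first record that statistics alone cannot explain the rate in Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:exp4}
Given $z$ and unlimited computation, regret $C\sqrt{Tz\log T}$ is achievable on $\mathcal E(T,z)$.
\end{lemma}

The obstacle is computational.
In tensor PCA, one observes the $d^q$ entries of $\lambda_0\,\xi^{\otimes q}+Z$, where $\xi$ is uniform on $\{\pm1\}^d$ and $Z$ has independent standard Gaussian entries.
Detection in polynomial time is believed to be impossible when $\lambda_0\le d^{-q/4-\eta}$ for any fixed $\eta>0$ \citep{kunisky2019,bresler2026}.
We need only the following weaker form.

\begin{conjecture}\label{conj}
For each fixed $q\ge5$, no randomized polynomial-time test distinguishes $\lambda_0=d^{-q/4-1}$ from $\lambda_0=0$ with both error probabilities tending to zero as $d\to\infty$.
\end{conjecture}

Listed in lexicographic order, $\xi^{\otimes q}$ is a product of $q$ seasonal patterns with periods $d,d^2,\dots,d^q$.
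It is a nested calendar whose $j$th tier has the two types $\pm\xi^{\otimes j}$, so it has $2qd$ phrases.
Building a cycle from such pieces gives the following bound.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $0<\alpha<\beta\le1$ and $\eta>0$. For every polynomial-time policy $\pi$, there are infinitely many $T$ with
\[
\sup_{\nu\in\mathcal E(T^\beta,T^\alpha)}\E_\nu[R_T^\pi]\ge T^{\frac12+\frac{\alpha+\beta}4-\eta}.
\]
\end{theorem}

Adding arms of mean zero extends the bound to any fixed $K\ge2$.
Together with Theorem~\ref{thm:upper}, it identifies $\sqrt T(zP)^{1/4}$ as the polynomial-time rate at the level of exponents.

\section{Conclusion}\label{sec:conclusion}
A periodic arm need not be learned one phase at a time.
In polynomial time, its effective number of arms can be reduced from $P$ to $\sqrt{zP}$, with bandit feedback and unknown, asynchronous calendars.
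Under the tensor PCA conjecture, it cannot be reduced by a further power of $T$.
Several questions remain.
\begin{itemize}
\item We have not determined the optimal dependence on $K$, or the unavoidable cost of a wrong guess $P$.
\item Assumption~\ref{asp:noise} is used to create independent replicas. Our proof does not cover Bernoulli rewards or general sub-Gaussian noise.
\item The subpolynomial factor and the running time are large. A practical policy would need a more economical way to match phases.
\end{itemize}

\appendix
\section{Table of Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$T_k,\ z_k,\ \gamma_k$ & period, number of phrases and approximation error of arm $k$\\
$A,F,r,\Xi,H,Q$ & the subpolynomial quantities in \eqref{eq:constants}\\
$n,\ N=\rho n,\ v$ & cycle length, bound on the number of items, and variance bound\\
$M,\ J$ & target size of the reference sets, and number of levels\\
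$\Gamma_x^j,\ D_j,\ W_j$ & reference set, items that have one, and averaging matrix\\
$L,\ \ell,\ \tau$ & window length, block length and threshold of a level\\
$B,\ \theta T,\ p,\ \bar v$ & budget, capacity, sampling rate and variance bound of a forecaster\\
$\Delta,\ \varepsilon$ & accuracy of a layer, and regret per epoch allotted to a forecaster\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{app:proofs}
We use two elementary facts.

First, let $y$ and $y'$ be independent vectors with mean $f$ and independent coordinates of variance at most $v$.
For a fixed matrix $\Theta$, the variable $y^\top\Theta y'$ has mean $f^\top\Theta f$.
Its deviation from the mean is a sum of three uncorrelated terms, which gives
\begin{equation}\label{eq:variance}
\operatorname{Var}(y^\top\Theta y')\le v\norm{\Theta f}^2+v\norm{\Theta^\top f}^2+v^2\norm{\Theta}_{\mathrm F}^2 .
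\end{equation}

Second, take $H$ independent variables with a common mean and variance at most $s^2$.
By the inequalities of Chebyshev and Hoeffding, their median is within $2s$ of the mean except with probability $e^{-H/8}\le T^{-7}$.
We call this the \emph{median bound}.

\subsection{Proofs in Section~\ref{sec:analysis-match}}
Since $m\le M$ and $\rho\le1$, definition \eqref{eq:level} gives
\begin{equation}\label{eq:units}
v\le\rho u\le u,\qquad v\sqrt{L/m}\le u .
\end{equation}
At the start of round $i$ we have $|\mathcal C|\le2^i$.
Among the pairs filed in that round, an item therefore occurs at most $2^i$ times as the new item.
By Step~\ref{step:cap}, it occurs at most $F^22^i$ times as the source.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The matrix $W_j$ is nonnegative, with row sums one and entries at most $1/m$.
A reference set formed in round $i$ gives each member weight less than $2^{1-i}$, so the column sums are at most $2AF^2\le F^3$.
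This also holds for the identity matrix $W_0$.
The squared operator norm is at most the product of the largest row and column sums, so $\norm{W_j}\le F^{3/2}$.
The pairs of a window have the same lag, so each item occurs in at most two of them and $\norm\nabla\le2$.
Each row of $\nabla W_j$ has squared norm at most $2/m$.

Condition on the batches used in the levels before $j$ and in the rounds of level $j$ that precede round $i$.
This fixes $W_j$ and all lists of round $(j,i)$, because Step~\ref{step:cap} counts filed pairs regardless of their scores.
The batch of round $(j,i)$ is independent of this conditioning.

Apply \eqref{eq:variance} with $\Theta=\nabla^\top\nabla W_j$.
The sum \eqref{eq:score} has mean $\langle\va,\va+\vw\rangle$ and variance at most
\[
4v\norm{\va+\vw}^2+4F^3v\norm{\va}^2+8v^2L/m .
\]
By the median bound and \eqref{eq:units}, except with probability $T^{-7}$,
\[
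|S-\langle\va,\va+\vw\rangle|\le4\sqrt v\,\norm{\va+\vw}+4F^{3/2}\sqrt v\,\norm{\va}+6u .
\]
This implies \eqref{eq:accuracy}.
Take a union bound over at most $T^2$ pairs in each of at most $A^2$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We use induction, starting from $\mathcal D_0=0$.
Put $E_j=F^{4j}vN/M=F^{4j}uN/L$ and $b_x=((W_jf)_x-f_x)^2$.
Jensen's inequality and the induction hypothesis give
\begin{equation}\label{eq:bias}
\sum_{x\in D_j}b_x\le E_j,\qquad \norm{\vw}^2\le2\sum_{(s,s')\in\omega}(b_s+b_{s'}).
\end{equation}
Call a pair \emph{accepted} if it passes Step~\ref{step:test}.
For its window, insert $S\le\tau$ in \eqref{eq:accuracy} and use
\[
\norm{\va}\norm{\vw}\le\tfrac14\norm{\va}^2+\norm{\vw}^2,\quad
4\sqrt v\norm{\vw}\le4v+\norm{\vw}^2,\quad
8F^{3/2}\sqrt v\norm{\va}\le\tfrac14\norm{\va}^2+64F^3v .
\]
With \eqref{eq:units}, this yields
\begin{equation}\label{eq:accepted}
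v+\norm{\va}^2\le2\tau+21u+128F^3u+4\norm{\vw}^2\le131\tau+4\norm{\vw}^2 .
\end{equation}

Fix a round $i$.
The first $L$ pairs of a list are never accepted.
Cut the rest of each list into consecutive chunks of $L$ pairs, the last possibly shorter.
At most $N2^i$ pairs are filed, so there are at most $N2^i/L$ chunks.
In each chunk that contains an accepted pair, select the last one.
Its window contains all accepted pairs of the chunk, except the selected pair itself in the late mode.
In that mode the omitted pair has squared difference at most $1\le v$.
Thus \eqref{eq:accepted} bounds the sum of $(f_x-f_{x'})^2$ over the accepted pairs of the chunk.

A filed pair lies in at most two selected windows.
By \eqref{eq:bias} and the bounds on how often an item is filed,
\[
\sum_{\text{accepted in round }i}(f_x-f_{x'})^2\le131\tau\frac{N2^i}{L}+16(1+F^2)2^iE_j\le132F^32^iE_j .
\]
These pairs have weight at most $2^{1-i}$ in $\mathcal D_{j+1}$.
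Summing over the rounds gives $\mathcal D_{j+1}\le264AF^3E_j\le F^4E_j$, since $F\ge320A$.

The reference sets do not depend on the final replica.
The total squared bias of the estimates is at most $\mathcal D_J$, and their total variance is at most $Nv/r^J\le vN/M$.
If $J=0$ in the late mode, the error is at most $N\le vN/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
There are no abstentions when $J=0$.
Otherwise fix a level $j$, and put $m'=rm$ and $G=F^2m'/\rho$.
By \eqref{eq:level} and \eqref{eq:condition},
\begin{equation}\label{eq:cells}
m'\ell z=F^4rM^2z/\rho^3\le N/F^2 .
\end{equation}
In particular $\ell\le n$, so $\{1,\dots,n\}$ consists of at most $2n/\ell$ blocks.

\emph{Step 1: most items have many copies.}
For a block $I$, let $h_I\ge0$ be the largest shift such that $I-h_I\subseteq\{1,\dots,n\}$ and $f^\circ_{x-h_I}=f^\circ_x$ on $I$.
The interval $I-h_I$ contains the first point of a phrase.
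Otherwise it would lie inside a copy and could be shifted further.
Assign $I$ to one such point.
Divide the blocks assigned to each point into groups of $G$, the last possibly smaller.
There are at most $z+2n/(\ell G)$ groups.

The \emph{cell} of $x\in I$ consists of the group of $I$ and the position $x-h_I$.
Each group has at most $2\ell$ cells.
Call two distinct items of $D_j$ \emph{twins} if they have the same cell.
Twins have the same value of $f^\circ$ and lie in different blocks, so each item has fewer than $G$ twins.
By \eqref{eq:cells}, the number of items of $D_j$ with fewer than $2m'$ earlier twins is at most
\[
2m'(2\ell z+4n/G)\le12N/F^2 .
\]
For every other $x\in D_j$, let $\mathcal P_x$ consist of its $2m'$ most recent earlier twins.
An item belongs to at most $2m'$ of these sets.
If the routine abstains on $x$ at level $j$, then $\mathcal C$ ends with at most $m'$ members.
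At least $m'$ members of $\mathcal P_x$ have then been deleted.

\emph{Step 2: few twins are deleted in a round.}
A deletion has one of three causes.

(a) The source is exhausted in Step~\ref{step:cap}.
At most $N2^i$ pairs are filed in the round, so at most $N/F^2$ sources are ever exhausted.
They cause at most $2m'N/F^2$ deletions from the sets $\mathcal P_x$.

(b) The pair has fewer than $L$ predecessors.
For distinct blocks $I,I'$ of one group, items $x\in I$ and $x'\in I'$ are twins exactly when $x-x'=h_I-h_{I'}$.
The twin pairs therefore occupy at most $2nG/\ell$ lists, and these lists contain no other pairs.
This cause accounts for at most $2nGL/\ell=2m'N/F^2$ deletions.

(c) The score exceeds $\tau$.
A window of twin pairs has $\norm{\va}^2\le4\gamma^2L\le4\rho u$, by \eqref{eq:condition}.
If also $\norm{\vw}^2\le F^{4j+4}u/\rho$, then \eqref{eq:accuracy} and $v\le\rho u$ give
\[
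S\le\big(10+6F^{2j+2}+16F^{3/2}\big)u\le\tau .
\]
Each pair lies in at most $L$ windows, and each item lies in fewer than $G$ twin pairs.
By \eqref{eq:bias}, the sum of $\norm{\vw}^2$ over the windows of twin pairs is at most $2LGE_j=2GF^{4j}uN$.
By Markov's inequality, at most $2G\rho N/F^4=2m'N/F^2$ of these windows have a score above $\tau$.

\emph{Step 3: counting the abstentions.}
Over at most $A$ rounds, the sets $\mathcal P_x$ lose at most $6Am'N/F^2$ members in total.
Level $j$ therefore causes at most $(6A+12)N/F^2\le9AN/F^2$ abstentions.
There are at most $A$ levels, and $9A^2\le F$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:analysis-forecast}}
\begin{proof}[Proof of Lemma~\ref{lem:period}]
Fix a request $t$ and $n\le T$.
Put $\Theta=\Pi_{T_k}-\Pi_n$, $V=V_t(n)$ and $s=\bar v\sqrt{n+T_k}$.
Since $\Pi_{T_k}\mu=\mu$, we have $\mu^\top\Theta\mu=\norm{\Theta\mu}^2=V$.
Also $\norm\Theta_{\mathrm F}^2\le n+T_k$, because the product of two orthogonal projections has nonnegative trace.
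By \eqref{eq:variance} and the median bound,
\[
|U_t(T_k,n)-V|\le2\sqrt{2\bar vV}+2s\le V/2+6s
\]
for all $t$ and $n$, except with probability $T^{-5}$.
On this event $U_t(n,T_k)=-U_t(T_k,n)\le6s$, so $T_k$ is not removed.
A surviving candidate has $U_t(T_k,n)\le6s$, and hence $V\le24s$.
Finally, $n\le B^2$ for every candidate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecaster}]
Each request leads to a pull with probability at most $Qp$.
The items of every instance $(n,g)$, and their order, are determined by the requests.
Let $\Lambda$ be the event that Lemma~\ref{lem:period} holds and that \eqref{eq:accuracy} holds in all instances.
It fails with probability at most $T^{-5}+(A+1)A^2T^{-4}\le T^{-2}$.
Neither $\Lambda$ nor the set $\mathcal S$ nor the abstentions of the candidates depend on the final replica.
We condition on all other replicas and work on $\Lambda$.

For a candidate $n$ that belongs to $\mathcal S$ at some vote, let $t_n$ be the last such vote, and let $s_n$ be the size of $\mathcal S$ then.
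The set $\mathcal S$ only shrinks, so the $i$th longest-lived candidate has $s_n\ge i$. Hence
\begin{equation}\label{eq:harmonic}
\sum_n1/s_n\le1+\log T\le A .
\end{equation}

\emph{Part 1.}
We bound the squared error of candidate $n$ over the requests up to $t_n$.
The error at a request $t$ served by item $x$ is $(\hat f_x-f_x)+(f_x-\mu_{k,t})$.

An item of instance $(n,g)$ serves at most $\bar g$ requests.
By Lemma~\ref{lem:sound} and \eqref{eq:fold}, the squares of the first terms in this instance have expected sum at most
\[
\bar g\cdot2\Xi\,\frac{\bar v}{\bar g}\,\frac{\rho n}{M}\le\frac{2\Xi\bar vB}{\rho}\le\frac{2\Xi\bar vB}{\theta}.
\]

The second term is zero for $g=0$.
For $g\ge1$, let $c_x$ be the average of the means over the requests of phase $x$ before $t_n$.
If item $x$ serves a request before $t_n$, Jensen's inequality gives
\[
\sum_{\text{served }t<t_n}(f_x-\mu_{k,t})^2\le2\sum_{\text{served }t<t_n}(\mu_{k,t}-c_x)^2+2\sum_{\text{first $g$ requests }t}(\mu_{k,t}-c_x)^2 .
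\]
The two sets of requests on the right are disjoint, so the sum over $x$ is at most $2V_{t_n}(n)$.
The request $t_n$ itself adds at most one.

Now sum over the at most $A+1$ values of $g$ and apply Lemma~\ref{lem:period}.
The expected squared error of candidate $n$ up to $t_n$ is at most $CA\Xi\bar v(B+\sqrt{T_k})/\theta$.
By convexity, the squared error of a vote is at most $2/|\mathcal S|$ times the sum of the squared errors of the estimates in it.
Since $|\mathcal S|\ge s_n$ while $n\in\mathcal S$, part 1 follows from \eqref{eq:harmonic}.

\emph{Part 2.}
Here $T_k\le B^2$, so $T_k$ is a candidate, and its items have values $f_x=\mu_{k,x}$.
With $n=T_k$, \eqref{eq:fold} gives
\[
\frac{n\rho^4}{F^6rM^2}\ge\frac{B^2}{4F^6rT_k}\ge z_k,\qquad
\frac{\rho v}{M}\ge\frac{\bar vB}{2\bar g\rho n}\ge\frac B{2T}\ge\gamma_k^2 .
\]
Thus Lemma~\ref{lem:complete} applies to each instance $(T_k,g)$.
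The number of requests on which this candidate abstains is at most
\[
\sum_g\frac{\bar g\rho n}{F}\le\frac{2(A+1)\theta T}{F}\le\frac{\theta T}{4A}.
\]
It is therefore never removed, and $\mathcal S$ is never empty.
Whenever the forecaster abstains, more than half of $\mathcal S$ abstains.
By Step~\ref{step:limit}, each candidate does so at most $\theta T/(4A)$ times while in $\mathcal S$.
By \eqref{eq:harmonic}, the forecaster abstains at most $\sum_n(2/s_n)\,\theta T/(4A)\le\theta T/2$ times.
\end{proof}

\subsection{Proofs in Section~\ref{sec:analysis-screen}}
\begin{proof}[Proof of Lemma~\ref{lem:independent}]
For each forecaster and each epoch, generate in advance independent coins, an independent reward of its arm, and the splitting of that reward.
Only the forecaster that pulls at an epoch uses its reward, so the law of the policy is unchanged.
Order the forecasters by layer, then by arm, then by position in the chain.
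Whether epoch $t$ reaches a forecaster is determined by the replies at $t$ of the forecasters that precede it.
Its requests are the first $\lfloor\theta T\rfloor$ epochs that reach it, and its replies depend only on its requests and its own table.
By induction, its entire set of requests is a function of the preceding tables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose that a layer $\Delta'$ starts with an optimal arm in $\mathcal A$ and ends with all errors at most $\Delta'/8$.
The forecast of that arm is within $\Delta'/4$ of the largest forecast, so the arm is kept.
Every kept arm has mean within $\Delta'/4+2\Delta'/8=\Delta'/2$ of the optimum.
Initially all gaps are at most one.
By induction, every arm that enters layer $\Delta$ has gap at most $\Delta$, and the pulled arm is one of them.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:exp4}]
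Round the means down to multiples of $1/T$. This preserves periods and phrases.
A rounded cycle is specified by giving, for each phrase, its length and its lag or value.
There are thus at most $(6T^2)^{2z}$ rounded instances.
For each of them, include an expert that plays its best arm at every epoch.
Some expert has regret at most one on the true instance.

For rewards in $[0,1]$ and $N_e$ experts, one of which is uniform, EXP4 has expected regret $O(\sqrt{TK\log N_e})$ against the best expert \citep[Section 7]{auer2002b}.
Apply it to the rewards $\mathbf 1\{Y_{k,t}>0\}$.
Their means are $\Phi(\mu_{k,t})$, where $\Phi$ is the standard normal distribution function.
The claim follows because $1/5\le\Phi'\le1$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By decreasing $\alpha$, $\beta$ and $\eta$ slightly, we may assume that $\alpha$ and $\beta$ are rational.
Suppose that the worst-case regret is below $\bar R=T^{1/2+(\alpha+\beta)/4-\eta}$ for all large $T$.
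Fix an integer $q>\max\{4,1/\alpha,2/\eta\}$.
For large $d$, set
\[
T=\big\lceil d^{q/(\beta-\alpha)}\big\rceil,\qquad
b=\Big\lfloor\frac{T^\alpha}{2qd}\Big\rfloor,\qquad
c=\Big\lfloor\frac T{bd^q}\Big\rfloor,\qquad
\lambda=\frac{d^{-q/4-1}}{\sqrt c}.
\]
Then $b\ge1$, $bd^q\le T^\beta$ and $c\ge1$. Moreover,
\[
\lambda T\ge\sqrt{Tb}\;d^{q/4-1}=\Omega\Big(T^{\frac12+\frac{\alpha+\beta}4-\frac{3(\beta-\alpha)}{2q}}\Big),
\]
so $\bar R=o(\lambda T)$.

\emph{The instance.}
Concatenate $b$ \emph{segments}, each an independent copy of $\xi^{\otimes q}$ in lexicographic order.
Repeat the result periodically to obtain signs $\zeta_t$.
Let $\mu_{1,t}=\frac12+\lambda\zeta_t$ and $\mu_{2,t}=\frac12$.
The cycle has $2qdb\le T^\alpha$ phrases, so the instance belongs to $\mathcal E(T^\beta,T^\alpha)$.
Put $\chi_t=1$ if the policy pulls arm 1 and $\chi_t=-1$ otherwise.
The regret at epoch $t$ is $\lambda(1-\chi_t\zeta_t)/2$.

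\emph{The test.}
Given a tensor, choose one of the $b$ segments uniformly at random.
Let $\mathcal I$ be the set of its epochs in the first $c$ cycles, so $|\mathcal I|=cd^q\ge T/(2b)$.
Split each entry of the tensor into $c$ independent Gaussian replicas as in Section~\ref{sec:policy}, and divide them by $\sqrt c$.
Assign one replica to each cycle.
This gives independent unit-variance Gaussian variables $X_t$ for $t\in\mathcal I$, conditionally on $\xi$.
Their means are $\lambda\zeta_t$ if the tensor has a signal and zero otherwise.

Run the policy with reward $\frac12+X_t$ for arm 1 on $\mathcal I$.
Generate the other segments and all other rewards as in the instance above.
Declare a signal if
\[
\Sigma:=\sum_{t\in\mathcal I}\chi_tX_t>\lambda|\mathcal I|/2 .
\]
The test runs in time polynomial in $d$.

\emph{The errors.}
The sign $\chi_t$ is chosen before $X_t$ is revealed.
The noise in $\Sigma$ therefore has mean zero and variance $|\mathcal I|$ under both hypotheses.
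It is $o(\lambda|\mathcal I|)$ in probability, because $\lambda\sqrt{|\mathcal I|}=d^{q/4-1}\to\infty$.
Without a signal, $\Sigma$ consists of this noise alone.

With a signal, $\Sigma$ equals $\lambda|\mathcal I|-2R_{\mathcal I}$ plus the noise, where $R_{\mathcal I}\ge0$ is the regret incurred on $\mathcal I$.
In this case the joint law of the instance and the rewards does not depend on the chosen segment.
Hence $\E[R_{\mathcal I}]\le\bar R/b=o(\lambda|\mathcal I|)$.
By Markov's inequality, $\Sigma/(\lambda|\mathcal I|)\to1$ in probability.
Both error probabilities tend to zero, which contradicts Conjecture~\ref{conj}.
\end{proof}

\end{document}
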